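\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\M}{\mathcal M}

\title{\bf Weak-to-Strong Knowledge Transfer: Minimax Rates and a Conditional Computational Barrier for Joint Source- and Coordinate-Level Borrowing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective transfer learning must decide both which sources to use and which of their coordinates to trust. Existing guarantees typically require a linear combination of sources that is close to the target, or agreement among most sources. We show that neither is necessary. Call $K$ sources weakly transferable if, under every weighting of the features, some source matches the target coefficients on a share $1/2+\gamma$ of the weight. Every source may still be orthogonal to the target. For linear regression with $n\le p$ target observations, a well-conditioned sub-Gaussian design, and bounded coefficient norms and noise level, a hierarchical posterior then has squared error $O\{\gamma^{-2}(\log K)(\log n)/n\}$, whatever the dimension and sparsity. It retains the target-only sparse rate for arbitrary sources. We find the exact minimax order when $\gamma\le1/8$ and $K$ is sufficiently large. When relevant sources are random and rare, we also find the minimax risk within a factor $\log n$ for any coordinate-level model satisfying a regularity condition. Given the design covariance, a polynomial-time algorithm attains $\gamma^{-1}\sqrt{(\log K)/n}$ under weak transferability. Under the planted clique conjecture, its exponent of $n$ cannot be improved.
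\end{abstract}

\section{Introduction}

A study with few observations can often draw on regression models fitted in many earlier studies. Most of these sources may be irrelevant, and even a relevant one may be right about some features and wrong about others. The analyst therefore faces two selection problems, one over sources and one over coordinates. We ask how much can be gained by solving them together, and how much of that gain is available in polynomial time.

Most theory concerns the source level. \citet{bastani}, \citet{li} and \citet{tian} assume that informative sources differ from the target by a sparse or $\ell_1$-small vector. Directional methods allow the scales to differ \citep{gu,lai,dust}, and \citet{chak} study the cost of adapting to unknown source discrepancies. Aggregation theory gives the price of learning the best linear or convex combination \citep{tsybakov}. In this work, a gain comes from a source, or a linear combination of sources, that is close to the target.

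A second line of work proceeds coordinate by coordinate. Robust multi-task estimators take a trimmed mean, a median or another robust center across studies \citep{xu,maity,huang}. They rely on most studies agreeing at most coordinates. Spike-and-slab priors \citep{concert} and fusion penalties \citep{fusion} also let a source share only some of its coordinates.

\citet{pal} proposed ProjectionTL to use both levels. It centers a prior at a weighted average of the sources, and then penalizes each coordinate according to the agreement between sources and target. For an $s_0$-sparse target they obtain the target-only rate $s_0(\log p)/n$ without informative sources. Their improved bound needs a convex combination close to the target, uses oracle tuning, and is never below $s_0/n$. The coordinate weights enter both bounds only through constants. This leaves open whether the two levels together can achieve something that neither achieves alone.

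We show that they can. Throughout, the design is sub-Gaussian and well conditioned, $p\ge n$, and the target norm and noise level are bounded. There are four results.
\begin{enumerate}
\item If bounded sources are weakly transferable with margin $\gamma$, a hierarchical posterior has squared error $O\{\gamma^{-2}(\log K)(\log n)/n\}$. Neither $p$ nor $s_0$ appears. The bound extends to approximate agreement, non-transferable coordinates and unknown source scales.
\item Suppose that $K_0\le K^{1-\epsilon}$ relevant sources are drawn from a coordinate-level model, with $K$ large. Let $R_m$ be the risk of estimating one coefficient from $m$ relevant sources. For regular models, the minimax risk is $\min_{1\le m\le K_0}\{R_m+m(\log K)/n\}$ within a factor $\log n$. We obtain the exact order for models with a power-law modulus, and for majority agreement with $\gamma\le1/8$ and $K_0\ge2\gamma^{-2}\log n$.
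\item Given an accurate precision matrix for the design, a polynomial-time algorithm has squared error $O\{\gamma^{-1}\sqrt{(\log K)/n}\}$ under weak transferability.
\item Under the planted clique conjecture, this exponent is optimal when $p=K=n$. In that setting, efficient methods can improve polynomially on the target-only LASSO in the worst case only if $s_0$ exceeds $\sqrt n$.
\end{enumerate}

The guiding analogy is boosting \citep{schapire90,freund}, with coordinates as examples and sources as weak learners. Here, however, the labels $\beta^0_j$ are real numbers seen only through $n\le p$ noisy linear measurements. Boosting methods that reweight source observations \citep{dai} address a different problem. Using a small trusted sample to choose among candidates built from mostly untrusted data is the idea of \citet{charikar}. \citet{diak} found a related quadratic gap for statistical-query learning of noisy halfspaces. Other borrowed tools are credited where they are used.

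Section~\ref{sec:method} describes the setting and the two procedures. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplement that follows.

\section{Methodology}\label{sec:method}

\subsection{Problem Setup and Notation}

The target data are $n$ independent copies $(x_i,y_i)$ from the model $y_i=x_i\T\beta^0+\varepsilon_i$, with $\beta^0\in\R^p$. We stack them as $(X,Y)$ and put $s_0=\|\beta^0\|_0$, which may equal $p$. The sources supply only coefficient vectors $w_1,\dots,w_K\in\R^p$, where $K\ge2$. These are independent of the target data, and are treated as fixed unless a random model is specified.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball and $\mathrm{Proj}$ for projection onto $\mathbb B$. The expression $r\log(ep/r)$ is zero at $r=0$.

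\subsection{Weak Transferability}

For $0<\gamma\le1/2$, the sources are \emph{$\gamma$-weakly transferable} if, for every probability vector $u$ on the features, some source $k$ satisfies
\[
\sum_{j=1}^pu_j\,\mathbb I(w_{kj}=\beta^0_j)\ge\tfrac12+\gamma .
\]
By von Neumann's minimax theorem, as in \citet{freund}, this holds exactly when some probability vector $\eta$ on the sources satisfies
\begin{equation}\label{eq:majority}
\sum_{k=1}^K\eta_k\,\mathbb I(w_{kj}=\beta^0_j)\ge\tfrac12+\gamma\qquad\text{for every }j.
\end{equation}
The unknown weights $\eta$ describe source-level relevance and may be supported on very few sources. Which of those sources are correct can change from one coordinate to the next.

To allow inexact agreement, let $\rho_j(\eta,\gamma)$ be the smallest $\rho\ge0$ such that
\[
\eta\{k:w_{kj}>\beta^0_j+\rho\}\le\tfrac12-\gamma
\quad\text{and}\quad
\eta\{k:w_{kj}<\beta^0_j-\rho\}\le\tfrac12-\gamma .
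\]
For a set $T$ of non-transferable coordinates, define
\[
h_T^2(\eta,\gamma)=\sum_{j\notin T}\rho_j^2(\eta,\gamma).
\]
This discrepancy is defined for all sources, and it vanishes under \eqref{eq:majority}.

\subsection{Hierarchical Prior from Source Committees}\label{sec:prior}

Fix voting rules $f_{m,j}:\R^m\to\R$. The default is the median. The prior has two stages.

\emph{Source level.} Draw $m\in\{0,1,\dots\}$ with probability $2^{-m-1}$. Draw a committee $\mathbf k=(k_1,\dots,k_m)$ uniformly from $\{1,\dots,K\}^m$.

\emph{Coordinate level.} Put $\mu_j(\mathbf k)=f_{m,j}(w_{k_1j},\dots,w_{k_mj})$, with $\mu=0$ when $m=0$. Draw $r\in\{0,\dots,p\}$ with probability proportional to $2^{-r}$, and a uniform set $T$ of size $r$. Replace $\mu_T$ by a uniform draw from the ball of radius two in $\R^T$. Project the result onto $\mathbb B$.

Call this prior $\pi$. With a Gaussian working likelihood of fixed variance $\lambda/2$, the posterior is
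\begin{equation}\label{eq:posterior}
\Pi(db)\propto\exp\{-\|Y-Xb\|^2/\lambda\}\,\pi(db).
\end{equation}
It uses no knowledge of $\eta$, $\gamma$, $T$, $s_0$ or the design covariance.

\subsection{Agreement Boosting (Polynomial-Time Borrowing)}\label{sec:boost}

The posterior averages over a very large set of committees. Our second procedure uses only pairs of sources. It requires a working precision matrix $\Omega$ that is independent of the target data. Split the target rows into three parts of size $n'=\lfloor n/3\rfloor$.

\emph{Step 1: clipping.} On the first part, compute $\widetilde\beta=(n')^{-1}\sum_i\Omega x_iy_i$. Let $v_{kj}$ be $w_{kj}$ clipped to $[\widetilde\beta_j-t_n,\widetilde\beta_j+t_n]$, where $t_n=C_1\sqrt{(\log p)/n}$.

\emph{Step 2: boosting.} For each ordered pair of sources, define a direction by
\[
g_{kl}(b)_j=\operatorname{sign}(v_{kj}-b_j)\,|v_{lj}-b_j| .
\]
One source supplies the sign of each correction and the other supplies its size. Start from $b_1=0$ and uniform weights $P_1$ on the $K^2$ pairs. For the rows $i=1,\dots,n'$ of the second part, compute
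\begin{align*}
G_i(k,l)&=g_{kl}(b_i)\T\Omega x_i\,(y_i-x_i\T b_i),\\
b_{i+1}&=\mathrm{Proj}\Big\{b_i+(n')^{-1/2}\sum_{k,l}P_i(k,l)\,g_{kl}(b_i)\Big\},\\
P_{i+1}(k,l)&\propto P_i(k,l)\exp\{\vartheta G_i(k,l)\},\qquad \vartheta=c_1\sqrt{(\log K)/n}.
\end{align*}
Let $\bar b$ be the average of $b_1,\dots,b_{n'}$.

\emph{Step 3: safeguard.} Let $\check\beta\in\mathbb B$ be any target-only estimator fitted on the first two parts. Apply \eqref{eq:posterior} to the third part, with the uniform prior on $\{\bar b,\check\beta\}$. Report the posterior mean $\widehat\beta^{\mathrm{AB}}$.

Apart from fitting $\check\beta$, this takes $O(npK^2+np^2)$ operations.

\subsection{Extension to General Transferability Models}\label{sec:general}

Majority agreement is one of many possible relations between a coefficient and its source values. A \emph{transferability model} $\M$ is any set of pairs $(\theta,Q)$, with $\theta\in[-1,1]$ and $Q$ a law on $\R$. Given known scales $\ell_j\ge0$ with $\sum_j\ell_j^2\le1$, an \emph{instance} of $\M$ is formed as follows.
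\begin{itemize}
\item Each coordinate has an unknown pair $(\theta_j,Q_j)\in\M$, and $\beta^0_j=\ell_j\theta_j$.
\item There are $K_0\ge1$ relevant sources. They are independent and identically distributed, and their $j$th entry has the law of $\ell_jZ$ with $Z\sim Q_j$. Entries within a source may be dependent.
\item The other $K-K_0$ sources, and the order of the list, are arbitrary. They may depend on the relevant sources.
\end{itemize}
The \emph{majority model} $\M_\gamma$ consists of all pairs with $Q$ supported on $[-1,1]$ and $Q\{\theta\}\ge1/2+\gamma$.

Let $\mathfrak R(\M)$ be the minimax value of $\E\|\widehat\beta-\beta^0\|^2$ for the least favorable scales. The worst case is over instances and over target distributions satisfying Assumption~\ref{ass:design} below. We compare it with the scalar minimax risk
\[
R_m=\inf_f\sup_{(\theta,Q)\in\M}\E\{f(Z_1,\dots,Z_m)-\theta\}^2,\qquad Z_i\overset{\mathrm{iid}}{\sim}Q .
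\]

\section{Theoretical Results}\label{sec:theory}

We first bound the posterior risk, then establish lower bounds, and finally consider computation. Constants $c,C>0$ depend only on the fixed tuning constants and on the constants in the assumptions being used.

\subsection{Posterior Contraction}

\begin{assumption}[Target model]\label{ass:design}
We have $p\ge n\ge16$, $\beta^0\in\mathbb B$ and $\E(\varepsilon_ix_i)=0$. For a constant $\kappa\ge2$, the matrix $\Sigma=\E x_ix_i\T$ satisfies $\Sigma\succeq\kappa^{-1}I$, and $\|\varepsilon_i\|_{\psi_2}\le\kappa$ and $\|u\T x_i\|_{\psi_2}\le\kappa\|u\|$ for all $u$.
\end{assumption}

Write $\mathcal R(\Pi)=\E\int\|b-\beta^0\|^2\,\Pi(db)$. A bound on $\mathcal R(\Pi)$ gives posterior contraction by Markov's inequality, and bounds the risk of the posterior mean by Jensen's inequality.

\begin{theorem}[Contraction of the committee posterior]\label{thm:post}
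Suppose Assumption~\ref{ass:design} holds and $\lambda$ is a sufficiently large constant depending on $\kappa$. For any sources and voting rules, every committee $\mathbf k$ of size $m$, and every set $T$ of size $r$,
\[
\mathcal R(\Pi)\le C\Big[\sum_{j\notin T}\{\mu_j(\mathbf k)-\beta^0_j\}^2+\frac{1+m\log K+r\log(ep/r)}{n}\Big].
\]
In particular, $\mathcal R(\Pi)\le C\{1+s_0\log(ep/s_0)\}/n$ whatever the sources are.
\end{theorem}

Each committee member costs $(\log K)/n$, while under weak transferability the error of the median falls exponentially with the committee size. Put
\[
d_\gamma=\gamma^{-2}\log K .
\]

\begin{corollary}[Weak-to-strong transfer]\label{cor:weak}
Under the conditions of Theorem~\ref{thm:post}, use the median rule.
\begin{enumerate}
\item[(a)] If the sources lie in $\mathbb B$, then for all $\eta$, $\gamma$ and $T$, with $r=|T|$,
\[
\mathcal R(\Pi)\le C\Big\{h_T^2(\eta,\gamma)+\frac{r\log(ep/r)}n+\frac{d_\gamma}{n}\log\Big(e+\frac n{d_\gamma}\Big)\Big\}.
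\]
\item[(b)] Let $\widehat\omega_k\ne0$ estimate source coefficients $\omega_k\neq0$. Suppose some unknown multiples $c_k\omega_k\in\mathbb B$ satisfy \eqref{eq:majority} for $j\notin T$. Use as sources the $K(2n+1)$ vectors $(i/n)\widehat\omega_k/\|\widehat\omega_k\|$, for integers $|i|\le n$. Then
\[
\mathcal R(\Pi)\le C\Big\{\frac1\gamma\sum_k\eta_k\sin^2\angle(\widehat\omega_k,\omega_k)+\frac{r\log(ep/r)}n+\frac{\log(Kn)\log n}{\gamma^2n}\Big\}.
\]
\item[(c)] Suppose the sources lie in $\mathbb B$ and $\eta$ is uniform on at least $\alpha K$ of them, with $\alpha$ and $\gamma$ known. A posterior supported on $n^{C\gamma^{-2}\log(e/\alpha)}$ random committees has risk at most
\[
C\{h_\varnothing^2(\eta,\gamma)+\gamma^{-2}\log(e/\alpha)(\log n)/n\}.
\]
\end{enumerate}
\end{corollary}

Under \eqref{eq:majority}, only the last term in (a) remains. The target is then estimated consistently once $n$ is large compared with $\gamma^{-2}\log K$, even if it is dense and $p$ is arbitrarily large. Part (c) is a polynomial-time procedure for unknown $\Sigma$ whenever $\gamma$ and the relevant fraction $\alpha$ are fixed, however small they are.

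\subsection{Minimax Rates}

Let $H^2(Q,Q')=1-\int\sqrt{dQ\,dQ'}$. For $0<\Delta\le1$, define
\[
D(\Delta)=\inf\{H^2(Q,Q'):(\theta,Q),(\theta',Q')\in\M,\ |\theta-\theta'|\ge\Delta\}.
\]

\begin{assumption}[Regular scalar model]\label{ass:model}
The laws in $\M$ are dominated by one $\sigma$-finite measure, and $\M$ contains two values of $\theta$ at distance at least one. For some $c_0>0$ and all $t$, $m$ and $\Delta\in(0,1]$, there is a test of $\theta\le t$ against $\theta\ge t+\Delta$ from $m$ observations whose two error probabilities are at most $2\exp\{-c_0mD(\Delta)\}$.
\end{assumption}

The testing condition says that two-point problems capture the difficulty of the scalar model, in the spirit of \citet{donoho}. It holds with $c_0=1$ whenever the sets of laws with $\theta\le t$ and with $\theta\ge t$ are convex for each $t$. Indeed, two dominated convex sets at squared Hellinger distance $D$ admit a randomized test with errors at most $e^{-mD}$ \citep[Chapter~16]{lecam}, and rounding the test at most doubles them.

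\begin{assumption}[Relevant sources are rare]\label{ass:rare}
For a fixed $\epsilon\in(0,1)$, we have $K_0\le K^{1-\epsilon}$ and $\log K\le n$, and $K$ exceeds a constant depending on $\epsilon$.
\end{assumption}

\begin{theorem}[Reduction to a scalar problem]\label{thm:general}
Let
\[
\Psi=\min_{1\le m\le K_0}\Big\{R_m+\frac{m\log K}{n}\Big\}.
\]
Every transferability model satisfies $\mathfrak R(\M)\le C\Psi$. Under Assumptions~\ref{ass:model} and \ref{ass:rare}, also $\mathfrak R(\M)\ge c\Psi/\log n$. If in addition $D(\Delta)\asymp\Delta^\zeta$ for a fixed $\zeta>0$, then
\[
\mathfrak R(\M)\asymp\Psi\asymp K_0^{-2/\zeta}+\Big(\frac{\log K}{n}\Big)^{2/(2+\zeta)} .
\]
\end{theorem}

In the last display, the first term is the risk when the relevant sources are known. The second is the price of finding them from the target data. For majority agreement we can also identify the logarithmic factor.

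\begin{theorem}[Exact order under majority agreement]\label{thm:majority}
Suppose Assumption~\ref{ass:rare} holds, $\gamma\le1/8$, $d_\gamma\le n$ and $K_0\ge2\gamma^{-2}\log n$. Then
\[
\mathfrak R(\M_\gamma)\asymp\frac{d_\gamma}{n}\log\Big(e+\frac n{d_\gamma}\Big).
\]
For the same $n$, $p$, $K$ and $\gamma$, this is also the order of the minimax risk over all fixed, $\gamma$-weakly transferable configurations of target and sources in $\mathbb B$.
\end{theorem}

Corollary~\ref{cor:weak}(a) is therefore optimal in this range. Weak transferability makes a dense problem in any dimension as hard as a $d_\gamma$-sparse problem in dimension $n$. All our lower bounds already hold for standard Gaussian design and noise.

\subsection{Polynomial-Time Rates}

\begin{assumption}[Working precision matrix]\label{ass:omega}
We have $\delta:=\|\Omega\Sigma-I\|_{\mathrm{op}}\le1$ and $\log(pK)\le n$.
\end{assumption}

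\begin{theorem}[Risk of agreement boosting]\label{thm:boost}
Suppose Assumptions~\ref{ass:design} and \ref{ass:omega} hold and the sources lie in $\mathbb B$. Take $C_1$ large and $c_1$ small, depending on $\kappa$. For all $\eta$, $\gamma$ and $T$, with $r=|T|$,
\[
\E\|\widehat\beta^{\mathrm{AB}}-\beta^0\|^2\le C\min\Big[\frac1\gamma\Big\{h_T(\eta,\gamma)+\delta+\sqrt{\frac{\log K+r\log p}{n}}\Big\},\ \E\|\check\beta-\beta^0\|^2+\frac1n\Big].
\]
\end{theorem}

With known covariance and weakly transferable sources, the bound is $C\gamma^{-1}\sqrt{(\log K)/n}$. It involves neither $p$ nor $s_0$, but it is roughly the square root of the minimax rate. The next result attributes this loss to computation. Algorithms may be randomized, use real arithmetic and draw Gaussian variables, as is customary for such reductions \citep{brennan}.

\begin{assumption}[Planted clique conjecture]\label{ass:clique}
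Fix any $a\in(0,1/2)$, and plant a uniformly placed clique of size $\lceil N^a\rceil$ in the random graph $G(N,1/2)$. No polynomial-time algorithm finds a clique of that size with probability tending to one.
\end{assumption}

\begin{theorem}[Computational barrier]\label{thm:hard}
Suppose Assumption~\ref{ass:clique} holds. Let $\M$ contain fixed pairs $(\theta_0,Q_0)$ and $(\theta_1,Q_1)$ with $\theta_0\ne\theta_1$ and $Q_1\le2Q_0$, where $Q_1$ and $2Q_0-Q_1$ can be sampled efficiently. Fix $a\in(0,1/2)$, and take $p=K=n$, $K_0\le n^a/4$, and standard Gaussian design and noise. Then no polynomial-time estimator has worst-case risk $o(n^{a-1}/\log n)$ over instances of $\M$. If $\theta_0=0$, this remains true over instances with $s_0\le n^a$.
\end{theorem}

\begin{corollary}[Statistical and computational rates]\label{cor:phase}
Consider $\M_{1/8}$ with $p=K=n$, $K_0=\lceil128\log n\rceil$, standard Gaussian design and noise, and $s_0\le n^a$ for a fixed $a\in(0,1]$. The minimax risk is of order $(\log n)^2/n$. A polynomial-time estimator has risk
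\[
O\Big(\min\Big\{\frac{n^a\log n}{n},\sqrt{\frac{\log n}{n}}\Big\}\Big).
\]
Under Assumption~\ref{ass:clique}, no polynomial-time estimator improves this by a factor $n^c$ for any $c>0$.
\end{corollary}

For $a<1/2$, the sources nearly determine the target in a statistical sense, yet the target-only LASSO already has the best polynomial-time exponent. For $a>1/2$, agreement boosting improves on it and has the best exponent.

\section{Examples}\label{sec:examples}

\paragraph{Sources orthogonal to the target.}
Let $p$ be divisible by three and let $\beta^0$ have entries $\pm(2p)^{-1/2}$. Split the coordinates into thirds. For $k=1,2,3$, let $w_k$ equal $-2\beta^0$ on the $k$th third and $\beta^0$ elsewhere. These are unit vectors orthogonal to $\beta^0$. Add any further sources in $\mathbb B$ that are orthogonal to $\beta^0$.

Every cosine similarity is zero. Every linear combination of sources is at $\ell_2$ distance at least $\|\beta^0\|$ from the target, and at $\ell_1$ distance at least $\sqrt{p/2}$. The added sources can also outvote the first three at every coordinate. Nevertheless, \eqref{eq:majority} holds with $\gamma=1/6$, and the posterior risk is $O\{(\log K)(\log n)/n\}$.

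\paragraph{The threshold one half.}
The two sources $\pm p^{-1/2}(1,\dots,1)$ satisfy \eqref{eq:majority} with $\gamma=0$ for every target with entries $\pm p^{-1/2}$. They carry no information about its signs, and the risk stays bounded away from zero by the argument in Step~1 of Supplement~\ref{sup:general}. A positive margin is thus necessary.

\paragraph{Partial overlap.}
In the first simulation of \citet{pal}, each true source coefficient equals the target coefficient with probability at least $0.6$. After normalization, the true source vectors form an instance of $\M_{0.1}$ in which every source is relevant. Theorem~\ref{thm:majority} describes what happens when such sources are hidden among many arbitrary ones.

\paragraph{Unbiased sources.}
Let $\M$ contain all densities on $[-1,1]$, with $\theta$ their mean. The level sets are convex and $D(\Delta)\asymp\Delta^2$. Theorem~\ref{thm:general} gives the rate $K_0^{-1}+\sqrt{(\log K)/n}$. The second term is the familiar convex aggregation rate for large dictionaries \citep{tsybakov}.

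\paragraph{Sources that never overshoot.}
Let $Q$ have a density, with $Q(\theta,\infty)=0$ and $Q[\theta-t,\theta]\ge t/2$ for $0\le t\le2$. Then $\Delta/4\le D(\Delta)\le\Delta/2$, and the sample maximum supplies the required tests. The rate is $K_0^{-2}+\{(\log K)/n\}^{2/3}$. The uniform laws on $[-1,1]$ and $[-1,0]$ satisfy the conditions of Theorem~\ref{thm:hard}, so the barrier at $n^{-1/2}$ applies here too.

\section{Discussion}\label{sec:discussion}

Combining source-level and coordinate-level selection, as \citet{pal} proposed, can give consistency in problems where neither a linear combination of sources nor an unweighted vote is useful. Our procedures couple the two levels by using the target data to evaluate groups of sources after their coordinates have been combined. The first example shows why this matters: the cosine of each source with the target may say nothing about its value.

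Several questions remain. The minimax lower bounds assume that relevant sources are rare, and Theorem~\ref{thm:general} leaves a logarithmic gap for general models. Agreement boosting needs a working precision matrix, and we have not shown that its dependence on $\gamma$, $h_T$, $r$ or $\delta$ is optimal. The computational barrier is conditional on a conjecture. We have not treated missing modalities or uncertainty quantification, and we have not evaluated the procedures numerically.

\appendix
\section*{Supplement: Proofs}

We use standard properties of sub-Gaussian and sub-exponential variables \citep[Chapter~2]{vershynin}.

\section{Posterior Contraction}

The first lemma is a standard bound for tempered posteriors \citep{zhang06}. We include the proof for our setting.

\begin{lemma}\label{lem:gibbs}
Under the conditions of Theorem~\ref{thm:post}, for any prior $\pi$ and any probability measure $\Gamma$ on $\mathbb B$, the posterior \eqref{eq:posterior} satisfies
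\[
\mathcal R(\Pi)\le C\Big\{\int\|b-\beta^0\|^2\,\Gamma(db)+\frac{\mathrm{KL}(\Gamma\|\pi)}{n}\Big\}.
\]
This holds for every sample size.
\end{lemma}

\begin{proof}
For $b\in\mathbb B$, put $u=\beta^0-b$ and
\[
F_i(b)=(y_i-x_i\T b)^2-\varepsilon_i^2=(x_i\T u)(x_i\T u+2\varepsilon_i).
\]
Its mean is $L(b)=u\T\Sigma u\asymp\|u\|^2$. Since $\|u\|\le2$, we have $\|F_i(b)\|_{\psi_1}\le4\kappa^2\|u\|$. For large $\lambda$,
\[
\E e^{-F_i(b)/\lambda}\le\exp\{-L(b)/\lambda+C\kappa^4\|u\|^2/\lambda^2\}\le e^{-L(b)/(2\lambda)},
\]
where this $C$ is absolute. Hence $\E\int\exp[\{nL/2-\sum_iF_i\}/\lambda]\,d\pi\le1$. The Donsker--Varadhan inequality and Jensen's inequality give
\[
\frac n2\,\E\int L\,d\Pi\le\E\Big\{\int\sum_iF_i\,d\Pi+\lambda\,\mathrm{KL}(\Pi\|\pi)\Big\}.
\]
The posterior minimizes the expression in braces over probability measures. The right side is therefore at most $n\int L\,d\Gamma+\lambda\,\mathrm{KL}(\Gamma\|\pi)$.
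\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
The loss is at most four, so assume $r\le n$. Define $\Gamma$ by fixing $m$, $\mathbf k$ and $T$, drawing the replacement uniformly from the ball of radius $\sqrt{r/n}$ around $\beta^0_T$, and projecting onto $\mathbb B$. Projection does not increase the distance to $\beta^0$, so
\[
\int\|b-\beta^0\|^2d\Gamma\le\sum_{j\notin T}\{\mu_j(\mathbf k)-\beta^0_j\}^2+r/n .
\]
Computing the divergence before projection gives
\[
\mathrm{KL}(\Gamma\|\pi)\le(m+r+2)\log2+m\log K+\log\binom pr+r\log(2\sqrt{n/r}).
\]
Since $n\le p$, Lemma~\ref{lem:gibbs} proves the first claim. For the second, take $m=0$ and let $T$ be the support of $\beta^0$.
\end{proof}

The next lemma adapts the committee sampling argument of \citet{schapire98}. For its use with medians, see \citet{hanneke}.

\begin{lemma}\label{lem:median}
Let the sources lie in $\mathbb B$. Draw an odd number $m\ge3$ of committee members independently from $\eta$. Their median satisfies
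\[
\E\sum_{j\notin T}\{\mu_j(\mathbf k)-\beta^0_j\}^2\le h_T^2(\eta,\gamma)+16e^{-2\gamma^2(m-2)} .
\]
\end{lemma}

\begin{proof}
For $z\le1/2-\gamma$, Chernoff's bound gives
\[
\Pr\{\mathrm{Bin}(m,z)\ge m/2\}\le\{4z(1-z)\}^{m/2}\le4z\,e^{-2\gamma^2(m-2)} .
\]
Apply this to the upper and lower tails separately. For $t\ge\rho_j$,
\[
\Pr(|\mu_j-\beta^0_j|>t)\le4e^{-2\gamma^2(m-2)}\,\eta\{k:|w_{kj}-\beta^0_j|>t\}.
\]
Integrating against $2t\,dt$ yields
\[
\E(\mu_j-\beta^0_j)^2\le\rho_j^2+4e^{-2\gamma^2(m-2)}\sum_k\eta_k(w_{kj}-\beta^0_j)^2 .
\]
Sum over $j\notin T$ and use $\|w_k-\beta^0\|\le2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
(a) Let $m$ be the smallest odd integer at least $2+(2\gamma^2)^{-1}\log(e+n/d_\gamma)$. By Lemma~\ref{lem:median}, some committee of this size has squared error at most $h_T^2+16d_\gamma/n$ outside $T$. Apply Theorem~\ref{thm:post}.

(b) Let $w_k'$ be the listed multiple of $\widehat\omega_k$ nearest to $c_k\omega_k$. Then
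\[
\|w_k'-c_k\omega_k\|^2\le\sin^2\angle(\widehat\omega_k,\omega_k)+n^{-2}.
\]
Give $w_k'$ weight $\eta_k$, and put $V_j=\sum_k\eta_k(w'_{kj}-c_k\omega_{kj})^2$. By Markov's inequality, the sources with $(w'_{kj}-c_k\omega_{kj})^2>2V_j/\gamma$ have weight at most $\gamma/2$. Thus $\rho_j^2(\eta,\gamma/2)\le2V_j/\gamma$ for $j\notin T$. Apply (a) with margin $\gamma/2$.

(c) Let $m$ be the smallest odd integer at least $2+(2\gamma^2)^{-1}\log n$. Draw $M=\lceil2\alpha^{-m}\log n\rceil$ uniform committees of size $m$, and put the uniform prior on their projected medians. Each committee lies in the support of $\eta$ with probability at least $\alpha^m$. Given this, Lemma~\ref{lem:median} and Markov's inequality show that its squared error is at most $2h_\varnothing^2+32/n$ with probability at least $1/2$. All $M$ draws fail with probability at most $1/n$. Otherwise, apply Lemma~\ref{lem:gibbs} with a point mass, whose divergence is at most $\log M$.
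\end{proof}

\section{Minimax Rates}

\subsection{Hiding the Relevant Sources}

We use one distribution of source lists that is compatible with many different targets. Random hypothesis classes play a similar role in the boosting lower bounds of \citet{gronlund}.

\begin{lemma}\label{lem:hide}
Under Assumption~\ref{ass:rare}, there is $c_\epsilon>0$ with the following property. Let $(\theta_0,Q_0),(\theta_1,Q_1)\in\M$ and $\Delta=|\theta_1-\theta_0|>0$. Let $\bar Q$ be a law with $Q_0,Q_1\le3\bar Q$, and put $\chi_i=\chi^2(Q_i\|\bar Q)$. Suppose integers $q\ge16$ and $d\ge1$ satisfy
\[
qd\le p,\qquad d(q\chi_0+\chi_1)\le c_\epsilon\log K .
\]
Then there is a family of instances with common scales such that, on one of them, any given estimator has squared error at least
\[
\tfrac1{64}\min\{\Delta^2/q,\ d(\log q)/n\}
\]
with probability at least $0.14$.
\end{lemma}

\begin{proof}
Use standard Gaussian design and noise. Give the first $qd$ coordinates the scale $\ell$, where
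\[
\ell^2=\min\{1/(qd),\ (\log q)/(16n\Delta^2)\},
\]
and give the others scale zero. Split the first $qd$ coordinates into $d$ blocks of size $q$. Let $S$ range over the $q^d$ sets with one element in each block. Assign $(\theta_1,Q_1)$ to the coordinates in $S$ and $(\theta_0,Q_0)$ to the rest. Call the resulting target $\beta_S$. Let $Q_S$ be the product law of the first $qd$ source entries, in units of $\ell$.

\emph{Step 1: the source list can hide $S$.} Put $L=dQ_S/d\bar Q^{\otimes qd}$ and $J=\lceil6/\epsilon\rceil$. On $[0,3]$, Taylor's theorem gives
\[
z^{J+1}\le1+(J+1)(z-1)+C_J(z-1)^2 .
\]
With $c_\epsilon=1/C_J$, independence yields $\int L^{J+1}d\bar Q^{\otimes qd}\le K$. For $\Lambda=K^{\epsilon/2}$, it follows that
\[
Q_S(L>\Lambda)\le K\Lambda^{-J}\le K^{-2}.
\]

Draw a list $W^\circ$ of $K$ independent vectors from $\bar Q^{\otimes qd}$. Mark each with probability $L\,\mathbb I(L\le\Lambda)/\Lambda$. Given the marks, the marked vectors are independent with law $Q_S(\cdot\mid L\le\Lambda)$. This law is within total variation distance $K^{-2}$ of $Q_S$. The number of marks is binomial with mean at least $K^{1-\epsilon/2}/2$. By Chebyshev's inequality, it is at least $K_0$ with probability tending to one as $K$ grows.

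For large $K$, we can therefore couple $W^\circ$ with $K_0$ independent draws from $Q_S$ that equal its first $K_0$ marked vectors with probability at least $0.99$. When they do not, overwrite $K_0$ members of the list by these draws. The result is a valid instance with target $\beta_S$. With probability at least $0.99$ its source list is $W^\circ$, whose law does not depend on $S$.

\emph{Step 2: the target data cannot find $S$.} Let $\beta_\circ$ be the target with $\theta_0$ at every coordinate, and put
\[
\xi^2=\|\beta_S-\beta_\circ\|^2=\min\{\Delta^2/q,\ d(\log q)/(16n)\}\le1/4 .
\]
Let $\mathbb P_S$ and $\mathbb P_\circ$ be the laws of $(X,Y,W^\circ)$ under $\beta_S$ and $\beta_\circ$. A Gaussian integral gives
\[
\E_\circ(d\mathbb P_S/d\mathbb P_\circ)^2=(1-2\xi^2)^{-n/2}\le e^{2n\xi^2}\le q^{d/8}.
\]
Let $\mathcal E_S=\{\|\widehat\beta-\beta_S\|^2<\xi^2/4\}$. If $\mathcal E_S$ and $\mathcal E_{S'}$ both occur, then $|S\cap S'|>d/2$. So at most $2^dq^{d/2}\le q^{3d/4}$ of these events occur at once. The average of $\mathbb P_\circ(\mathcal E_S)$ is thus at most $q^{-d/4}$. By the Cauchy--Schwarz inequality, the average of $\mathbb P_S(\mathcal E_S)$ is at most $q^{-d/16}<0.85$. Adding the coupling error $0.01$ completes the proof.
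\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sup:general}

For the upper bound, let $f_m$ have scalar risk at most $R_m+1/n$. Use the voting rule $f_{m,j}(z)=\ell_jf_m(z/\ell_j)$, or zero if $\ell_j=0$. Apply Theorem~\ref{thm:post} conditionally on the sources, with $T=\varnothing$ and the first $m$ relevant draws as committee. Averaging over the sources gives $\mathfrak R(\M)\le C\Psi$.

For the lower bounds, put $\tau=(\log K)/n\le1$.

\emph{Step 1: $\mathfrak R(\M)\ge cR_{K_0}$.} By domination, the rules with values in $[-1,1]$ form a weak-$*$ compact convex set, on which each risk is convex and lower semicontinuous. The minimax theorem gives a finitely supported prior on $\M$ whose Bayes risk from $K_0$ observations is at least $R_{K_0}/2$.

Draw the first $n$ pairs $(\theta_j,Q_j)$ independently from this prior, with $\ell_j=n^{-1/2}$, and set the other scales to zero. Give the relevant sources independent entries, list them first, and set the others to zero. Use standard Gaussian design and noise.

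Reveal $X$ and all pairs except the $j$th. The responses then reduce to $z\sim N(\varrho\theta_j,1)$, where $\varrho=\ell_j\|X_{\cdot j}\|$. With probability at least $3/4$ we have $\varrho\le2$. The density of $z$ is then at least $\varphi(|z|+2)$ for every $\theta_j$, where $\varphi$ is the standard normal density. The Bayes risk for $\theta_j$ is therefore at least
\[
\tfrac34\cdot\tfrac12R_{K_0}\int\varphi(|z|+2)\,dz .
\]
Multiply by $\ell_j^2$ and sum over $j$.

\emph{Step 2: a two-point bound.} Define
\[
\phi=\sup\min\{(\theta_0-\theta_1)^2,\ \tau/H^2(Q_0,Q_1)\},
\]
where the supremum is over two pairs in $\M$. Assumption~\ref{ass:model} gives $\phi\ge\tau$. For any two pairs, take $\bar Q=(Q_0+Q_1)/2$, so that $\chi_0=\chi_1\le2H^2(Q_0,Q_1)$. Apply Lemma~\ref{lem:hide} with
\[
q=16,\qquad d=\Big\lfloor\min\Big\{\frac{c_\epsilon\log K}{34H^2(Q_0,Q_1)},\ \frac n{16}\Big\}\Big\rfloor\ge1 .
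\]
Since $(\theta_0-\theta_1)^2\le4$, this proves $\mathfrak R(\M)\ge c\phi$.

\emph{Step 3: an upper bound on $R_m$.} We use bisection, following \citet{donoho}. At stage $i\ge1$ we hold an interval made of four consecutive dyadic cells of length $2^{-i}$, starting from $[-1,1]$. For each middle cell, apply the test of Assumption~\ref{ass:model} to decide whether $\theta$ is to its left or right. Keep cells one and two if the test for cell two says left. Otherwise, keep cells two and three if the test for cell three says left. In the remaining case, keep cells three and four. After $I$ stages, report the midpoint.

If $\theta$ is first lost at stage $i$, then a test has erred for one of at most six fixed cells contained in $[\theta-3\cdot2^{-i},\theta+3\cdot2^{-i}]$. The final error is then at most $4\cdot2^{-i}$. Hence, for every $I\ge0$,
\begin{equation}\label{eq:bisect}
R_m\le4^{-I}+192\sum_{i=1}^I4^{-i}\exp\{-c_0mD(2^{-i})\}.
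\end{equation}

\emph{Step 4: conclusion.} If $\Delta^2>\phi$, then $D(\Delta)\ge\tau/\phi$. Take the largest $I\ge0$ with $4^{-I}>\phi$, or $I=0$ if there is none. Then \eqref{eq:bisect} gives $R_m\le4\phi+64e^{-c_0m\tau/\phi}$. For $m^*=\lceil\phi(\log n)/(c_0\tau)\rceil$, we obtain $R_{m^*}+m^*\tau\le C\phi\log n$. Using $m=\min(m^*,K_0)$,
\[
\Psi\le R_{K_0}+R_{m^*}+m^*\tau\le C(\log n)\,\mathfrak R(\M).
\]

Now suppose $D(\Delta)\asymp\Delta^\zeta$. Letting $I\to\infty$ in \eqref{eq:bisect} gives $R_m\le Cm^{-2/\zeta}$. There are two pairs with $|\theta_0-\theta_1|\ge cm^{-1/\zeta}$ and $H^2\le1/(2m)$, so Le Cam's two-point bound gives $R_m\ge cm^{-2/\zeta}$. Taking $\Delta=\tau^{1/(2+\zeta)}$ shows that $\phi\ge c\tau^{2/(2+\zeta)}$. Steps 1 and 2 give the stated lower bound. The choice $m=\min(K_0,\lceil\tau^{-\zeta/(2+\zeta)}\rceil)$ gives the matching upper bound on $\Psi$. \qed

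\subsection{Proof of Theorem~\ref{thm:majority}}

For odd $m$, Hoeffding's inequality shows that the median has scalar risk at most $4e^{-2m\gamma^2}$ in $\M_\gamma$. Take the smallest odd $m\ge(2\gamma^2)^{-1}\log(e+n/d_\gamma)$. Then $m\le K_0$, and Theorem~\ref{thm:general} gives the upper bound. For fixed configurations, use Corollary~\ref{cor:weak}(a).

For the lower bound, take $\theta_0=0$, $\theta_1=1$ and
\[
Q_0=\bar Q=\mathrm{Bernoulli}(\tfrac12-2\gamma),\qquad Q_1=\mathrm{Bernoulli}(\tfrac12+2\gamma).
\]
Then $Q_1\le3\bar Q$, $\chi_0=0$ and $\chi_1\le86\gamma^2$. Put
\[
d=\lfloor\min(c_\epsilon/86,1/256)\,d_\gamma\rfloor\ge1,\qquad q=\lfloor\sqrt{n/d}\rfloor\ge16 .
\]
We have $qd\le n\le p$ and $1/q\ge qd/n\ge d(\log q)/n$. Lemma~\ref{lem:hide} gives an error of the stated order with probability at least $0.14$. The targets used are $d$-sparse.

All sources in this construction lie in $\mathbb B$. By Hoeffding's inequality, uniform weights on the relevant sources satisfy \eqref{eq:majority} except with probability $ne^{-2K_0\gamma^2}\le n^{-3}$. So the same error occurs with probability at least $0.13$ for some fixed weakly transferable configuration. \qed

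\section{Polynomial-Time Rates}

\subsection{Proof of Theorem~\ref{thm:boost}}

The key fact is that one fixed distribution on pairs gives a descent direction at every point that is not already close to the target.

\begin{lemma}\label{lem:descent}
Let $b\in\mathbb B$ and $\max_k\|v_k-b\|\le5$. Let $\rho_j'$ be the radii $\rho_j(\eta,\gamma)$ computed for $v_1,\dots,v_K$, and put $h'=\|\rho'\|$. Then
\[
\sum_{k,l}\eta_k\eta_l\,g_{kl}(b)\T(\beta^0-b)\ge\gamma\|\beta^0-b\|^2-6h' .
\]
\end{lemma}

\begin{proof}
Put $u=\beta^0-b$ and
\[
A_j=\sum_k\eta_k\operatorname{sign}(v_{kj}-b_j),\qquad B_j=\sum_l\eta_l|v_{lj}-b_j| .
\]
The left side is $\sum_ju_jA_jB_j$.

If $u_j>\rho_j'$, then sources of total weight at least $1/2+\gamma$ satisfy $v_{kj}-b_j\ge u_j-\rho_j'>0$. Hence $A_j\ge2\gamma$ and $B_j\ge(u_j-\rho_j')/2$. The case $u_j<-\rho_j'$ is symmetric. If $|u_j|\le\rho_j'$, then $u_jA_jB_j\ge-\rho_j'B_j$. In every case,
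\[
u_jA_jB_j\ge\gamma|u_j|(|u_j|-\rho_j')-\rho_j'B_j .
\]
Sum over $j$, and apply the Cauchy--Schwarz inequality with $\gamma\|u\|\le1$ and $\|B\|\le5$.
\end{proof}

\emph{Clipping.} Assumption~\ref{ass:omega} implies $\|\Omega\|_{\mathrm{op}}\le2\kappa$. By Bernstein's inequality, the clipping box contains $\Omega\Sigma\beta^0$ with probability at least $1-1/n$. The complementary event contributes at most $4/n$ to the risk. Condition on a first part for which the inclusion holds.

Let $\beta'$ be $\beta^0$ clipped to the box, so that $\|\beta'-\beta^0\|\le\delta$. Clipping is monotone and $1$-Lipschitz in each coordinate. Therefore
\[
\|v_k-\beta^0\|\le2+\delta\le3,\qquad \rho_j'\le\min(\rho_j,2t_n)+|\beta_j'-\beta^0_j| .
\]
Thus $\|g_{kl}(b)\|\le\|v_l-b\|\le5$ on $\mathbb B$, and $h'\le h_T+2t_n\sqrt r+\delta$.

\emph{Updating the coefficients.} Put $\bar g_i=\sum_{k,l}P_i(k,l)g_{kl}(b_i)$. As in online gradient descent \citep{zinkevich},
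\[
\|b_{i+1}-\beta^0\|^2\le\|b_i-\beta^0\|^2-2(n')^{-1/2}\bar g_i\T(\beta^0-b_i)+25/n' .
\]
Summing gives
\begin{equation}\label{eq:ogd}
\sum_i\bar g_i\T(\beta^0-b_i)\le13\sqrt{n'} .
\end{equation}

\emph{Updating the pair weights.} Given the earlier rows, $G_i(k,l)$ has $\psi_1$ norm at most $C$ and mean
\[
\bar G_i(k,l)=g_{kl}(b_i)\T\Omega\Sigma(\beta^0-b_i).
\]
This differs from $g_{kl}(b_i)\T(\beta^0-b_i)$ by at most $10\delta$. Since $\vartheta\le c_1$, the conditional mean of $e^{\vartheta G_i(k,l)}$ is at most $1+\vartheta\bar G_i(k,l)+C\vartheta^2$.

The usual potential for exponential weights satisfies
\begin{align*}
\vartheta\sum_i\sum_{k,l}\eta_k\eta_lG_i(k,l)-2\log K
&\le\log\Big\{K^{-2}\sum_{k,l}e^{\vartheta\sum_iG_i(k,l)}\Big\}\\
&=\sum_i\log\sum_{k,l}P_i(k,l)e^{\vartheta G_i(k,l)} .
\end{align*}
Take expectations, and use conditional Jensen's inequality and $\log(1+z)\le z$. This gives
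\[
\E\sum_i\sum_{k,l}\eta_k\eta_l\bar G_i(k,l)\le\E\sum_i\sum_{k,l}P_i(k,l)\bar G_i(k,l)+C\vartheta n'+\frac{2\log K}\vartheta .
\]
Apply Lemma~\ref{lem:descent} on the left and \eqref{eq:ogd} on the right:
\[
\gamma\sum_i\E\|b_i-\beta^0\|^2\le6n'h'+20n'\delta+13\sqrt{n'}+C\sqrt{n\log K}.
\]
Divide by $\gamma n'$ and use convexity. This proves the first bound in the theorem for $\bar b$.

\emph{Safeguard.} Apply Lemma~\ref{lem:gibbs} conditionally on the first two parts, with $\Gamma$ a point mass at either $\bar b$ or $\check\beta$. Taking expectations gives both bounds for $\widehat\beta^{\mathrm{AB}}$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Suppose such an estimator exists. We use it to find a planted clique. Turning edges into Gaussian variables follows the approach of \citet{ma} and \citet{brennan}. The passage from a Gaussian mean to regression follows \citet{zhang13}.

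Let $n=\lfloor N/3\rfloor$ and fix three disjoint vertex sets of size $n$. They will represent coordinates, sources and witnesses. With probability tending to one, each contains $(3^{a-1}+o(1))n^a$ clique vertices, a number between $n^a/4$ and $n^a$. Condition on such a clique, and let $S$ be its set of coordinate vertices. Put
\[
\nu=\frac1{9\sqrt{\log n}},\qquad \ell=\frac{2\nu}{3|\theta_1-\theta_0|\sqrt n},\qquad \Delta_n=\ell(\theta_1-\theta_0).
\]
For large $n$ we have $n\ell^2\le1$. Define $\beta^0_j=\ell\theta_0+\Delta_n\mathbb I(j\in S)$.

\emph{Sources.} If source vertex $k$ is adjacent to coordinate vertex $j$, draw $w_{kj}/\ell$ from $Q_1$. Otherwise, draw it from $2Q_0-Q_1$. For source vertices in the clique, these entries are independent, with law $Q_1$ on $S$ and $Q_0$ off $S$. There are at least $K_0$ such sources, so we have an instance of $\M$.

\emph{Target data.} Run the rest of the procedure for each witness vertex. It suffices to analyze the first witness that belongs to the clique. Let $E_j$ indicate its adjacency to coordinate $j$. These variables are independent of each other and of the sources. Moreover, $4E_j-3$ has mean $1$ on $S$ and mean $-1$ off $S$.

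Draw $U_j$ independently as the absolute value of an $N(\nu,1)$ variable. With probability $1-o(1)$, every $U_j$ is at most $3\sqrt{\log n}$, so that $3\tanh(\nu U_j)\le1$. Give $U_j$ a random sign with mean $(4E_j-3)\tanh(\nu U_j)$, and call the result $\xi_j$.

The sign of an $N(\pm\nu,1)$ variable, given its absolute value $U$, has mean $\pm\tanh(\nu U)$. So, up to $o(1)$ in total variation, the $\xi_j$ are independent, with law $N(\nu,1)$ on $S$ and $N(-\nu,1)$ off $S$. The vector $z$ with entries
\[
z_j=\ell\theta_0+\Delta_n(\xi_j+\nu)/(2\nu)
\]
then has law $N\{\beta^0,I/(9n)\}$ to the same accuracy.

Draw an $n\times n$ standard Gaussian matrix $X$. With probability $1-o(1)$, $\|X\|_{\mathrm{op}}\le3\sqrt n$. On this event, let $Y$ be $Xz$ plus fresh Gaussian noise with covariance $I-XX\T/(9n)$. Then $(X,Y)$ is within $o(1)$ in total variation of a target sample with coefficient $\beta^0$. It is independent of the sources.

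\emph{Recovering the clique.} Run the estimator. Let $\widehat S$ contain the coordinates where $\widehat\beta_j$ is closer to $\ell\theta_1$ than to $\ell\theta_0$. Since $\Delta_n^2=4/(729n\log n)$, Markov's inequality gives
\[
|\widehat S\,\triangle\,S|\le4\|\widehat\beta-\beta^0\|^2/\Delta_n^2=o_P(|S|).
\]
By Hoeffding's inequality and a union bound, with probability tending to one every vertex outside the clique has at most $0.6|S|$ neighbors in $S$. Every clique vertex has at least $|S|-1$. Hence, with probability tending to one, the vertices with at least $3|\widehat S|/4$ neighbors in $\widehat S$ are exactly the planted clique.

Output any candidate that is a clique of size $\lceil N^a\rceil$. This contradicts Assumption~\ref{ass:clique}. If $\theta_0=0$, the targets used have $s_0=|S|\le n^a$. \qed

\subsection{Proof of Corollary~\ref{cor:phase}}

The minimax rate follows from Theorem~\ref{thm:majority}, whose lower bound uses $O(\log n)$-sparse targets here.

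For the polynomial-time bound, replace any source outside $\mathbb B$ by zero, which leaves the relevant sources unchanged. Take $\Omega=I$, and let $\check\beta$ be the projected LASSO, which has risk $O(n^{a-1}\log n)$ \citep{bickel,rudelson}. Let $\eta$ be uniform on the relevant sources. Then $\rho_j(\eta,1/16)\le2\ell_j$. By Hoeffding's inequality, this radius is nonzero with probability at most $e^{-K_0/128}\le1/n$. Thus $\E h_\varnothing^2(\eta,1/16)\le4/n$, and Theorem~\ref{thm:boost} gives the bound.

Finally, $\M_{1/8}$ contains the pairs $(0,\mathrm{Bernoulli}(1/3))$ and $(1,\mathrm{Bernoulli}(2/3))$, which satisfy $Q_1\le2Q_0$. Apply Theorem~\ref{thm:hard} with the given $a$ if $a<1/2$, and with an exponent arbitrarily close to $1/2$ otherwise. \qed

\end{document}
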